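# Minimax Optimal Adaptive Regularization for Heteroskedastic and Imbalanced Learning without Capacity Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy, long-tailed data force a learner to ignore some unusual examples and to learn from others. Cao et al. (2021) proposed giving each example its own regularization strength, but derived the strengths only in one dimension. We find rate-optimal strengths, up to logarithms, in every dimension $d\ge2$ for the finite-radius form of their Jacobian penalty. An example's strength is proportional to the distance to its $k$-th nearest neighbor with the same label, where $k$ is polylogarithmic. We prove an oracle inequality for this rule that holds for all functions at once, and hence for networks of any size. It has no variance term and assumes no bounds on the density or the label noise. A single fit then attains the minimax rate, up to logarithms, on each subpopulation, given its size and intrinsic dimension. Adaptivity is necessary: with a uniform strength, some minimizers have constant error under every reweighting of the examples.

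## 1 Introduction

Large training sets are rarely homogeneous. Some regions of the input space hold far fewer examples than others (imbalance), and some have less reliable labels (heteroskedasticity). Together these pose a dilemma. An unusual example may be mislabeled, and then it should be ignored. It may also belong to a rare subpopulation, and then it should be learned. Its training loss tends to be large in both cases.

Cao et al. (2021) argued that the two cases need not be told apart, because both call for more regularization. Their method, HAR, penalizes the Jacobian of the loss at $x_i$ with strength $I(x_i)^{3/5}q(x_i)^{-2/5}$, where $q$ is the input density and $I$ is the label uncertainty. This formula comes from a one-dimensional asymptotic calculation, and they use it on deep networks as a heuristic. Their work leaves three questions open. What are the right strengths in higher dimension? Can such a regularizer by itself make an over-parameterized model generalize, even on rare groups? Could a uniform strength with good example weights do as well?

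We answer these questions for the version of the penalty that takes the worst loss in a ball around each input. The right radius scales as $p(x_i,y_i)^{-1/d}$, where $p$ is the *joint* density of input and label. Rare inputs and unlikely labels both make this density small, so one quantity covers both cases. It can be read off from same-label neighbor distances, with no pre-trained model and no knowledge of $d$.

We make three contributions. (i) We bound the test error of every function by its optimization error plus the roughness of the data distribution at the scale of $k$ examples (Theorem 1). (ii) We deduce that a group with $n_S$ expected examples is learned at rate $n_S^{-1/d}$, up to logarithms, over a scale-invariant class of distributions. No algorithm does better, even with noise-free labels (Corollary 1 and Theorem 2). (iii) We show that the strengths must adapt to both density and noise, and that reweighting cannot replace either adaptation (Theorem 3).

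## 2 Adaptive Regularization without Capacity Control

### 2.1 Backgrounds

**Over-parameterized networks as unrestricted models.** We observe $n\ge3$ independent examples $(X_i,Y_i)$ from a distribution $P$ on $\mathbb R^m\times\{1,\dots,K\}$. The input space carries an arbitrary norm $\|\cdot\|$. The target is $\eta_y(z)=\Pr[Y=y\mid X=z]$. A *model* is any Borel map $\pi$ from $\mathbb R^m$ to the probability simplex. Softmax networks of every width and depth are models.

**Jacobian regularization at a finite radius.** Given strengths $\tau_i\ge0$, let $B_i$ be the closed ball of radius $\tau_i$ around $X_i$. Define

$$\ell_i(\pi)=\sup_{z\in B_i}\big[-\log\pi_{Y_i}(z)\big],\qquad \widehat L(\pi)=\frac1n\sum_{i=1}^n\ell_i(\pi),\qquad \mathrm{gap}(\pi)=\widehat L(\pi)-\inf_{\pi'}\widehat L(\pi').\tag{1}$$

This is adversarial training (Madry et al., 2018) with per-example radii. To first order in $\tau_i$, $\ell_i$ is the cross-entropy at $X_i$ plus $\tau_i$ times the dual norm of its input gradient. That expansion is the HAR objective applied at the input layer. We keep the radius finite because the expansion cannot constrain an unrestricted model, which can fit every label while being flat near every input.

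**Regularization strength from same-label neighbors.** Let $D_i$ be the distance from $X_i$ to its $k$-th nearest neighbor among the other examples labeled $Y_i$. Put $D_i=0$ if there are fewer than $k$ of them. For a scalar $\lambda>0$, we choose

$$\tau_i=\lambda D_i.\tag{2}$$

### 2.2 Nonparametric Classification on Multi-Dimensional Data

Performance under imbalance is measured group by group. The learner is not told what the groups are.

**Definition.** A set $S\subset\mathbb R^m$ of positive probability is a *$(d,\Lambda)$-group* if $S=\Phi(\Omega)$ for a closed convex set $\Omega\subset\mathbb R^d$ and a map $\Phi$ such that:

- **(G1)** $|x-x'|\le\|\Phi(x)-\Phi(x')\|\le\Lambda|x-x'|$ on $\Omega$, where $|\cdot|$ is the Euclidean norm.
- **(G2)** For $P$-almost every input $z\notin S$ and every $x\in\Omega$, $\|z-\Phi(x)\|\ge\operatorname{dist}(x,\Omega^c)$. The distance to the empty set is $\infty$.
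- **(G3)** For each $y$, the measure $E\mapsto\Pr[X\in\Phi(E\cap\Omega),\,Y=y]$ has a density $p_y$ on $\mathbb R^d$.

In Euclidean $\mathbb R^d$, every closed convex set of positive probability on which the inputs have a density is a $(d,1)$-group, whatever $P$ does elsewhere. The definition also covers small patches of a $d$-dimensional data manifold. There (G2) keeps the rest of the data away from the interior of the patch.

Our test metric is the squared Hellinger error on the group,

$$H_S(\pi)=\mathbb E_X\Big[\mathbf 1\{X\in S\}\sum_y\big(\sqrt{\pi_y(X)}-\sqrt{\eta_y(X)}\big)^2\Big].$$

The corresponding squared error of the class probabilities is at most $4H_S(\pi)$.

For an integrable $p\ge0$ on $\mathbb R^d$ and a ball $B$, let $\Delta_p(B)=\int_B|p-p_B|$, where $p_B$ is the average of $p$ over $B$. The *roughness of $p$ at mass $s$* is

$$\omega(p,s)=\sup\Big\{\sum_j\Delta_p(B^j):\ B^1,B^2,\dots\text{ disjoint balls with }\int_{B^j}p\le s\Big\}.$$

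Resolution is measured here in probability mass, so $\omega$ does not change when a distribution is translated or dilated.

Set $L_n=\log n$ for $d\ge3$ and $L_n=(\log n)^{3/2}$ for $d=2$. Throughout, $c$ and $C$ denote positive constants that depend only on $d$. Our main result is proved in Appendix A.

**Theorem 1.** *Let $P$ be any distribution and let $S$ be a $(d,\Lambda)$-group with $d\ge2$. Use the strengths (2) with $\lambda\le1/(10\Lambda)$ and $k\ge C(\Lambda/\lambda)^dL_n$. There is a random variable $Z\ge0$ such that, almost surely, every model $\pi$ satisfies*

$$H_S(\pi)\le6\,\mathrm{gap}(\pi)+Z,\qquad\text{and}\qquad\mathbb EZ\le CK\sum_{y=1}^K\omega\Big(p_y,\frac{Ck}n\Big).$$

The bound involves neither the size of the model nor the ambient dimension $m$. The densities may vanish or be unbounded, and the label noise may depend on the input in any way.

There is also no variance term, although a vote among $k$ neighbors would have variance of order $1/k$. Informally, overlapping balls pass a local surplus of one label on to their neighbors. A region with $N$ examples has a surplus of order $\sqrt N$. Its boundary layer holds at least about $k^{1/d}N^{1-1/d}$ examples, which is enough to absorb the surplus when $d\ge2$.

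To state a rate, let $n_S=nP(S)$, write $\mathrm{TV}$ for total variation on $\mathbb R^d$, and put

$$\mathcal V_S=\sum_y\mathrm{TV}\Big(\big(p_y/P(S)\big)^{1-1/d}\Big).$$

This quantity depends only on the distribution within the group, and it too is invariant under dilation.

**Corollary 1.** *Under the conditions of Theorem 1, every minimizer $\hat\pi$ of (1) satisfies*

$$\frac{\mathbb EH_S(\hat\pi)}{P(S)}\le CK\,\mathcal V_S\Big(\frac k{n_S}\Big)^{1/d}.$$

*Even when $\mathcal V_S=\infty$, we have $\mathbb EH_S(\hat\pi)\to0$ for fixed $P$ and $S$ as $k/n\to0$.*

The proof is in Appendix B. The same $\hat\pi$ serves all groups, so averaging the bound controls any balanced mixture of groups without reweighting.

As an example, take $S=\mathbb R^d$ and let the data be a mixture of $J$ labeled isotropic Gaussians with weights $w_j$. The chain rule gives $\mathcal V_S\le C\sum_jw_j^{1-1/d}\le CJ^{1/d}$, whatever the centers, variances and weights.

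**Relation to the one-dimensional formula.** The following reading is informal and is not used in the proofs. Where the densities are smooth, $D_i$ is of order $\big(k/(n\,q(x_i)\,\eta_{Y_i}(x_i))\big)^{1/d}$. With two classes, logit $f$ and $I=\eta_1\eta_2$, the loss gradient near the truth has norm $(1-\eta_y)|\nabla f|$. After averaging over the label, the coefficient of $|\nabla f|$ scales as $I^{1-1/d}q^{-1/d}$. This has the shape of the HAR formula, with $1/d$ in place of $2/5$.

### 2.3 Implementation on Neural Networks

Algorithm 1 gives the procedure. The choices $k=\lceil\log^2n\rceil$ and $\lambda=1/\log\log n$ meet the conditions of Theorem 1 for every fixed group once $n$ is large. Groups of different intrinsic dimensions are therefore handled in one run.

> **Algorithm 1: Neighbor-adaptive regularization**
>
> **Require:** examples $(X_i,Y_i)_{i=1}^n$, a network, and parameters $k,\lambda$.
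> 1. Compute each same-label neighbor distance $D_i$.
> 2. Set $\tau_i\leftarrow\lambda D_i$.
> 3. Train the network on objective (1).

Large networks can make the gap arbitrarily small. To see this, take a model $\pi$ with finite losses. Each point $z$ has a neighborhood that meets only those $B_i$ which contain $z$. On that neighborhood, the constant $\pi(z)$ satisfies all the applicable constraints $\pi_{Y_i}\ge e^{-\ell_i(\pi)}$. These constraints are linear, so a partition of unity gives a continuous model with no larger losses. Mix in a small multiple of the uniform distribution. A ReLU network can then approximate the logits uniformly on the compact set $\bigcup_iB_i$.

## 3 Lower Bounds and Comparison with Baselines

Both theorems of this section are proved in Appendix C. We take $m=d\ge2$, the Euclidean norm and $K=2$.

### 3.1 Comparison with all algorithms

**Theorem 2.** *Let $S=[0,1]^d$, $V\ge10d$ and $1/n\le\gamma\le1$. For every estimator $\hat\pi$ there is a distribution with noise-free labels, $P(S)=\gamma$ and $\mathcal V_S\le V$, such that*

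$$\frac{\mathbb EH_S(\hat\pi)}{P(S)}\ge c\min\big\{1,\ Vn_S^{-1/d}\big\}.$$

With $\lambda=1/10$ and the smallest admissible $k$, Corollary 1 is thus minimax optimal up to a factor $CL_n^{1/d}$. On this class, arbitrary label noise costs at most that factor.

### 3.2 Ablation of the two kinds of adaptivity

**Baselines.** Write $H$ and $\mathcal V$ for the case $S=\mathbb R^d$. We say that strengths $(\tau_i)$ *fail at level $\varepsilon$* if for every model $\pi$ there is a model $\pi'$ with

$$\ell_i(\pi')\le\ell_i(\pi)\ \text{ for all }i,\qquad H(\pi')\ge\varepsilon.$$

In that case, any objective that is nondecreasing in each $\ell_i$ and has a minimizer also has one with error at least $\varepsilon$. This covers nonnegative example weights, removal of examples and monotone robust losses, even when they are chosen with knowledge of $P$.

**Theorem 3.** *In both parts, $\varphi\ge0$ is an arbitrary function that may depend on $P$ and on the sample.*

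*(a) For every $n$ and every real $a\ne1/d$, there is a distribution with $\mathcal V\le C$ for which, almost surely, all strengths $\tau_i=\varphi(Y_i,I(X_i))\,q(X_i)^{-a}$ fail at level $c$.*

*(b) For every $n\ge C$, there is a distribution with $\mathcal V\le C$ for which, with probability at least $1-e^{-c\sqrt n}$, all strengths $\tau_i=\varphi(Y_i,q(X_i))$ fail at level $cn^{-1/(d+1)}$.*

**Result.** Table 1 collects the bounds. Part (a) includes uniform strengths, class-wise strengths and the formula $I^{3/5}q^{-2/5}$ used as a radius.

*Table 1: Worst-case error over $\mathcal V\le C$. The first three rows refer to the worst minimizer.*

| Method | Error |
|---|---|
| Uniform strength or wrong density exponent, any weights | $\ge c$ |
| Strength that ignores the local noise, any weights | $\ge cn^{-1/(d+1)}$ |
| Algorithm 1 with $k\asymp L_n$, no weights | $\le C(L_n/n)^{1/d}$ |
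| Any algorithm | $\ge cn^{-1/d}$ |

## 4 Related Work

**Noise-cleaning and reweighting.** Common methods drop suspicious examples (Han et al., 2018) or learn example weights (Ren et al., 2018). Byrd and Lipton (2019) and Sagawa et al. (2020) document the limits of reweighting in over-parameterized models. Theorem 3 concerns all such schemes when they are combined with objective (1).

**Adaptive regularization.** The idea of regularizing rare and noisy examples more strongly is due to Cao et al. (2021), whose analysis builds on Wang et al. (2013). Per-example and per-class adversarial radii appear in Balaji et al. (2019) and Zhang et al. (2026). Neighbor distances are classical bandwidths (Breiman et al., 1977), and same-label neighbors underlie SMOTE (Chawla et al., 2002).

**Robust training and transport.** Xu and Mannor (2012) derive generalization from robustness, with an error that grows with the number of cells in a partition. Distributionally robust optimization uses the fact that a robust loss dominates the test loss once the radius exceeds a transport distance (Mohajerin Esfahani and Kuhn, 2018).

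The relevant distance here is the $\infty$-Wasserstein distance. It was bounded by Leighton and Shor (1989), Shor and Yukich (1991), and García Trillos and Slepčev (2015). Those bounds give one radius and require a density bounded above and below. We use them as a building block in Lemma 3, which treats arbitrary densities and data-driven radii.

Khoury and Hadfield-Menell (2018) stress that training balls can fail to cover the data, which is one mechanism in Theorem 3. For a common radius, Bungert et al. (2023) and Morris et al. (2026) study the geometry of adversarial minimizers. The preprint arXiv:2612.32116 obtains rates for shallow networks of tuned width.

**Total variation.** The rate $n^{-1/d}$ is known, up to logarithms, for regression functions of bounded variation on grids and on designs with density bounded above and below (Sadhanala et al., 2016; Padilla et al., 2020; Hu et al., 2022). Our class charges for variation of the design density but puts no bounds on its size. The construction in Theorem 2 is standard in this literature.

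## 5 Conclusion

Same-label neighbor distances give regularization strengths that are minimax optimal, up to logarithms, for models of any size and group by group. Uniform strengths with reweighting admit no such guarantee.

The results have limits. They concern input perturbations of finite radius, and do not cover hidden-layer Jacobians or the convergence of gradient descent. The constants grow quickly with the intrinsic dimension, and we report no experiments. Theorem 3 describes what an objective guarantees by itself, so a particular optimizer might still select a good minimizer of a baseline.

## References

- Y. Balaji, T. Goldstein, J. Hoffman. Instance adaptive adversarial training. arXiv:1910.08051, 2019.
- L. Breiman, W. Meisel, E. Purcell. Variable kernel estimates of multivariate densities. *Technometrics*, 1977.
- L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.
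- J. Byrd, Z. Lipton. What is the effect of importance weighting in deep learning? *ICML*, 2019.
- K. Cao, Y. Chen, J. Lu, N. Arechiga, A. Gaidon, T. Ma. Heteroskedastic and imbalanced deep learning with adaptive regularization. *ICLR*, 2021.
- N. Chawla, K. Bowyer, L. Hall, W. Kegelmeyer. SMOTE: Synthetic minority over-sampling technique. *JAIR*, 2002.
- L. Evans, R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
- N. García Trillos, D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.*, 2015. arXiv:1407.1157.
- B. Han et al. Co-teaching: Robust training of deep neural networks with extremely noisy labels. *NeurIPS*, 2018.
- A. Hu, A. Green, R. Tibshirani. The Voronoigram: Minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514, 2022.
- M. Khoury, D. Hadfield-Menell. On the geometry of adversarial examples. arXiv:1811.00525, 2018.
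- T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 1989.
- A. Madry et al. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- P. Mohajerin Esfahani, D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.*, 2018.
- R. Morris, R. Murray, K. Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.
- *On optimality of adversarial training for shallow ReLU networks in regression.* arXiv:2612.32116, 2026.
- O. Madrid Padilla, J. Sharpnack, Y. Chen, D. Witten. Adaptive nonparametric regression with the K-nearest neighbour fused lasso. *Biometrika*, 2020.
- M. Ren, W. Zeng, B. Yang, R. Urtasun. Learning to reweight examples for robust deep learning. *ICML*, 2018.
- V. Sadhanala, Y.-X. Wang, R. Tibshirani. Total variation classes beyond 1d. *NeurIPS*, 2016.
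- S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020.
- P. Shor, J. Yukich. Minimax grid matching and empirical measures. *Ann. Probab.*, 1991.
- C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.
- S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.*, 1993.
- X. Wang, P. Du, J. Shen. Smoothing splines with varying smoothing parameter. *Biometrika*, 2013.
- H. Xu, S. Mannor. Robustness and generalization. *Machine Learning*, 2012.
- L. Zhang, Y. Guo, Y. Li, J. Shi, X. Liu. Taming the long tail: Rebalancing adversarial training via adaptive perturbation. arXiv:2605.13395, 2026.

## A Proof of Theorem 1

We partition each class into cells that hold at most about $k$ examples, and charge all irregular cells to the roughness. On the remaining cells, suprema over the training balls dominate population averages. We then compare an arbitrary model with its mixture with a piecewise constant reference model.

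We use Besicovitch's covering theorem and the Sobolev and Sobolev–Poincaré inequalities for functions of bounded variation (Evans and Gariepy, 1992). We also use the following result.

**Matching theorem** (García Trillos and Slepčev, 2015, Theorem 1.1 on the cube; see also their Theorem 2.5). *Let $\nu$ be a probability measure on $(0,1)^d$, $d\ge2$, with density between $1/2$ and $2$. With probability at least $1-C/N$, the empirical measure of $N\ge2$ independent samples has a coupling with $\nu$ that moves mass by at most $C(L_N/N)^{1/d}$.*

Below, $B(x,r)$ is a closed Euclidean ball in $\mathbb R^d$ and $|E|$ is the volume of $E$. If $X_i\in S$, we write $x_i=\Phi^{-1}(X_i)$.

For $a,b\ge0$, put $\delta(a,b)=|a-b|/\max(a,b)$, with $\delta(0,0)=0$. For positive numbers this equals $1-e^{-|\log(a/b)|}$. Hence $\delta$ is a metric, and for positive numbers

$$\delta(a/b,a'/b')\le\delta(a,a')+\delta(b,b').\tag{3}$$

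### A.1 Cells

In Sections A.1–A.3 we fix a label $y$ and set

$$\mu=np_y,\qquad\mu(E)=\int_E\mu,\qquad M=\mu(\mathbb R^d),\qquad W=\omega(\mu,Ak)=n\,\omega(p_y,Ak/n).$$

The constant $A=A(d)$ is chosen below.

For a cube $R$ of diameter $h_R$, let $R^*$ and $R^{**}$ be the concentric balls of radii $2h_R$ and $10h_R$. Two cells $R,R'$ of a partition are *neighbors* if $R^*$ meets $R'^*$. Every cell is its own neighbor.

**Lemma 1.** *There are $A\ge1$ and $\theta\in(0,1)$, depending only on $d$, for which the following holds. If $M>Ak$, then $\mathbb R^d$ has a locally finite partition into half-open dyadic cubes, each labeled good or bad, with these properties.*

*(a) Each ball $R^{**}$ meets at most $C$ of the others. Every neighbor $R'$ of $R$ lies in $R^{**}$ and satisfies $h_R/2\le h_{R'}\le2h_R$.*

*(b) If $R$ is good, then $R^{**}\subset\Omega$, every neighbor $R'$ has $4k\le\mu(R')\le Ak$, and $\mu(B(z,\theta h_R))\le k/2$ for all $z\in R$.*

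*(c) Let $\bar\mu$ take the value $\bar\mu_R=\mu(R)/|R|$ on each good cell and $\bar\mu_R=0$ on each bad cell. For good $R$, let $\epsilon_R$ be the maximum of $\delta(\bar\mu_R,\bar\mu_{R'})$ over its neighbors $R'$. Then*

$$\|\mu-\bar\mu\|_1+k\sum_{R\text{ good}}\epsilon_R+\sqrt M\le CW.$$

*Proof.* Let $r(x)$ be the smallest radius at which $B_x=B(x,r(x))$ has mass $Ak$. The function $r$ is positive and 1-Lipschitz. As in Whitney's decomposition, take the maximal dyadic cubes $R$ with $100h_R\le\inf_Rr$. They form a locally finite partition. The parent of a cell violates the inequality, so

$$100h_R\le r(x)\le202h_R\qquad(x\in R).$$

If $R^{**}$ meets $R'^{**}$, comparing $r$ at the two centers gives $100h_{R'}\le212h_R+10h_{R'}$. Ratios of diameters are powers of two, so $h_{R'}\le2h_R$. Symmetry and a volume count give (a).

Each $R^{**}$ lies in $B(x,r(x)/2)$ for $x\in R$, so its mass is at most $Ak$. By (a), these balls split into $C$ families of disjoint balls. Therefore

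$$\sum_R\Delta_\mu(R^{**})\le CW.\tag{4}$$

Call $R$ good if it contains a point $x$ with $\Delta_\mu(B_x)\le k/4$. For that point,

$$\Big|\mu(E)-Ak\frac{|E|}{|B_x|}\Big|\le\frac k4\qquad\text{for every Borel }E\subset B_x.\tag{5}$$

A neighbor $R'$ lies in $B_x$ and has $|R'|\ge c_0|B_x|$ for some $c_0=c_0(d)$. Choose $A=\max(5/c_0,2^{d+1})$ and $\theta=(4A)^{-1/d}$. Then (5) gives the mass bounds in (b).

Suppose that some $z\in B(x,r(x)/2)$ lies outside $\Omega$. By convexity, half of $B(z,r(x)/2)\subset B_x$ has zero mass. Then (5) gives $Ak\,2^{-d-1}\le k/4$, which is false. Hence $R^{**}\subset\Omega$, and (b) holds.

For (c), every $x$ in a bad cell satisfies $\mu(B_x)\le4A\,\Delta_\mu(B_x)$. By Besicovitch's theorem, any bounded part of the union of bad cells is covered by $C$ families of disjoint balls of this kind. So the bad cells have total mass at most $CW$. On a good cell, $\int_R|\mu-\bar\mu_R|\le2\Delta_\mu(R^{**})$. With (4), this gives $\|\mu-\bar\mu\|_1\le CW$.

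Call a good cell a *border cell* if it has a bad neighbor. That neighbor has mass at least $4k$, so by (a) there are at most $CW/k$ border cells. For any other good cell $R$ and any neighbor $R'$, we have $|\bar\mu_R-\bar\mu_{R'}|\le C\Delta_\mu(R^{**})/|R|$ and $\bar\mu_R\ge4k/|R|$. Thus $\epsilon_R\le C\Delta_\mu(R^{**})/k$, and (4) gives $k\sum_R\epsilon_R\le CW$.

Finally, $\bar\mu^{1-1/d}$ jumps by at most $C\epsilon_R(k/|R|)^{1-1/d}$ across the boundary of a good cell $R$. That boundary has area $2d|R|^{1-1/d}$. Sobolev's inequality now gives

$$\Big(\int\bar\mu\Big)^{1-1/d}\le C\,\mathrm{TV}(\bar\mu^{1-1/d})\le Ck\sum_R\epsilon_R\le CW.$$

If $\int\bar\mu\ge M/2$, it follows that $\sqrt M\le M^{1-1/d}\le CW$. Otherwise $\sqrt M\le M\le2\|\mu-\bar\mu\|_1\le CW$. ∎

There are finitely many good cells, since each has mass at least $4k$. Part (c) also gives $1\le CW$, so additive constants can be absorbed.

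If $M\le Ak$, we declare that there are no good cells and set $\bar\mu=0$. In this case $W\ge\lim_{t\to\infty}\Delta_\mu(B(0,t))=2M$. So $\|\mu-\bar\mu\|_1\le CW$ holds in both cases.

### A.2 The strengths

Let $\mathcal I_y=\{i:X_i\in S,\ Y_i=y\}$. Call $i\in\mathcal I_y$ *typical* if $x_i$ lies in a good cell $R$ and $\theta h_R\le D_i\le\Lambda h_R$. A typical example satisfies

$$\lambda\theta h_R\le\tau_i\le h_R/10.\tag{6}$$

Part (b) of the next lemma is a simple relative of the lemma of Stone (1977).

**Lemma 2.** *(a) The expected number of atypical $i\in\mathcal I_y$ is at most $CW$.*

*(b) For every $w\in\mathbb R^m$, at most $k$ examples of any one label satisfy $\|X_i-w\|<D_i/2$.*

*Proof.* (a) The expected number of examples in $\mathcal I_y$ outside the good cells is at most $\|\mu-\bar\mu\|_1\le CW$. This settles the case $M\le Ak$.

Otherwise, condition on $i\in\mathcal I_y$ and on $x_i=z$, where $z$ lies in a good cell $R$. The number of other examples labeled $y$ in $\Phi(R)$ is binomial with mean at least $2k$. By Chernoff's bound, $D_i\le\Lambda h_R$ and at least $k$ such neighbors exist, except with probability $e^{-k/4}$.

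By (G2) and $R^{**}\subset\Omega$, no example outside $S$ is within distance $\theta h_R$ of $X_i$. By (G1) and Lemma 1(b), the number of other examples labeled $y$ within that distance has mean at most $k/2$. It is less than $k$ except with probability $e^{-k/6}$.

Since $k\ge6\log n$, these two failure events contribute at most $2\le CW$ to the expected count.

(b) Suppose there are $k+1$ such examples, and let $i$ be one farthest from $w$. The other $k$ lie within distance $2\|X_i-w\|<D_i$ of $X_i$. This contradicts the definition of $D_i$. ∎

### A.3 A generalization inequality for all functions

**Lemma 3.** *There is a random variable $Z_y\ge0$ with $\mathbb EZ_y\le CW$ such that, almost surely, every Borel $\psi:\Omega\to[-1,1]$ satisfies*

$$\int\psi\,\mu\le\sum_{i\in\mathcal I_y}\ \sup_{\Phi^{-1}(B_i)}\psi+Z_y.$$

*Proof.* Let $N=|\mathcal I_y|$. If $M\le Ak$, take $Z_y=M+N$. Assume now that $M>Ak$. We use auxiliary randomness, which can be averaged out of $Z_y$ at the end.

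*Step 1: Poissonization.* Given $N$, the points $x_i$ with $i\in\mathcal I_y$ are independent with density $\mu/M$. Extend or truncate this list to an independent Poisson$(M)$ length. Keep each point with probability $\min(1,\bar\mu/\mu)$, and add an independent Poisson process of intensity $(\bar\mu-\mu)_+$.

The result is a Poisson process $\Xi$ of intensity $\bar\mu$. Let $F$ be the number of its points that are not typical examples. By Lemmas 1 and 2,

$$\mathbb EF\le\sqrt{2M}+\|\mu-\bar\mu\|_1+CW\le CW.$$

*Step 2: regions of comparable density.* For $u\in[0,1)$, give each good cell the level $\lfloor u+\log_2\bar\mu_R\rfloor$. Two good neighbors $R,R'$ have different levels for a set of $u$ of measure at most

$$\min\{1,|\log_2(\bar\mu_R/\bar\mu_{R'})|\}\le2\epsilon_R.$$

Call a good cell *inner* if all its neighbors are good and share its level. Border cells have $\epsilon_R=1$. By averaging, we can therefore fix $u$ so that at most $C\sum_R\epsilon_R$ good cells are not inner. Their total mass is at most $CW$.

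Let $U_j$ be the union of the good cells of level $j$, and let $U_j^\circ$ be the union of the inner ones. With $b_j=2^{j-u}$, we have $b_j\le\bar\mu<2b_j$ on $U_j$.

*Step 3: matching within a level.* Complete $\Xi\cap U_j$ with an independent Poisson process of intensity $b_j$ outside $U_j$. This gives a Poisson process $\Xi_j$ whose intensity $\nu_j$ lies in $[b_j,2b_j]$ everywhere.

Tile $\mathbb R^d$ with cubes $T$ of volume $n^2/b_j$. The count $N_T=|\Xi_j\cap T|$ has mean $m_T\in[n^2,2n^2]$. Let $\mathcal E_T$ be the event that $|N_T-m_T|\le m_T/2$ and that the conclusion of the matching theorem holds on $T$ after rescaling. On $\mathcal E_T$, the coupling moves mass by at most

$$s_j=C(L_n/b_j)^{1/d}.$$

Set $\phi_T=\min(1,N_T/m_T)\,\mathbf 1_{\mathcal E_T}$. Chebyshev's inequality and the matching theorem, applied conditionally on $N_T$, give $\Pr[\mathcal E_T^c]\le C/n^2$. Since $\mathbb E|N_T-m_T|\le\sqrt{m_T}$, we get $\mathbb E(1-\phi_T)\le C/n$. Integrating against the coupling shows that every Borel $\chi\ge0$ satisfies

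$$\phi_T\int_T\chi\,\nu_j\le\sum_{\xi\in\Xi_j\cap T}\ \sup_{B(\xi,s_j)}\chi.\tag{7}$$

A cell $R$ of level $j$ has $b_j\ge2k/|R|$. If the constant in the assumption on $k$ is large enough, then

$$s_j\le C(L_n/k)^{1/d}h_R\le\lambda\theta h_R/\Lambda.\tag{8}$$

*Step 4: summation.* Apply (7) to $\chi=(1+\psi)\mathbf 1_{U_j^\circ}$. A point $\xi$ contributes only if it is within $s_j$ of an inner cell $R$ of level $j$. By (8), it then lies in $R^*$, hence in a neighbor of $R$, hence in $U_j$. So only points of $\Xi\cap U_j$ contribute.

If such a point is a typical example $x_i$, then (G1), (6) and (8) give $\Phi(B(x_i,s_j))\subset B_i$. Every other point contributes at most 2. The sets $U_j$ are disjoint, so summing over levels and tiles gives

$$\int(1+\psi)\mu\le\sum_{i\in\mathcal I_y}\sup_{\Phi^{-1}(B_i)}(1+\psi)+2Z',$$

where

$$Z'=F+\|\mu-\bar\mu\|_1+\sum_j\bar\mu(U_j\setminus U_j^\circ)+\sum_j\sum_T(1-\phi_T)\,\bar\mu(T\cap U_j).$$

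The variable $Z'$ does not depend on $\psi$, and $\mathbb EZ'\le CW+CM/n\le CW$. Take $Z_y=2Z'+|N-M|$, and use $\mathbb E|N-M|\le\sqrt M\le CW$. ∎

### A.4 A reference model

We now make the construction for every label. This gives $\mu_y$, $\bar\mu_y$, $W_y$ and the $y$-cells. Put

$$\overline W=\sum_yW_y,\qquad\bar q=\sum_y\bar\mu_y,\qquad G=\{\bar q>0\}.$$

Let $g_y=\bar\mu_y/\bar q$ on $G$, and $g_y=0$ elsewhere. A cell of a rare label can contain many cells of a frequent one. The next lemma shows that $g_y$ is still nearly constant, in ratio, around most $y$-cells.

**Lemma 4.** *For a good $y$-cell $R$, let $e_R=\sup_{x,x'\in R^*}\delta(g_y(x),g_y(x'))$. For each $y$, the sum over good $y$-cells satisfies $k\sum_Re_R\le C\overline W$.*

*Proof.* Fix $x\in R$ and $x'\in R^*$, and put $b=\bar\mu_y(x)\ge4k/|R|$. For each label $v$, let

$$t_v=\delta\big(\bar\mu_v(x)+b,\ \bar\mu_v(x')+b\big).$$

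The number $\max(\bar q(x),\bar q(x'))$ is at least each of $b$, $\bar\mu_v(x)$ and $\bar\mu_v(x')$. Hence $\delta(\bar q(x),\bar q(x'))\le2\sum_vt_v$. In the same way, $\delta(\bar\mu_y(x),\bar\mu_y(x'))\le2t_y$. By (3),

$$\delta(g_y(x),g_y(x'))\le4\sum_vt_v.$$

This also holds if $\bar\mu_y(x')=0$, because then $t_y=1/2$.

A label with no good cells has $t_v=0$. For any other label, follow the segment from $x$ to $x'$ through the $v$-cells. It visits each cell at most once, and consecutive cells are neighbors. A step between two bad cells does not change $\bar\mu_v$.

In a step between a good cell $R'$ and one of its neighbors, both values of $\bar\mu_v$ are at most $Ck/|R'|$, and their $\delta$-distance is at most $\epsilon_{R'}$. After adding $b$ to both values, the distance is at most $C\epsilon_{R'}\min(1,|R|/|R'|)$. The triangle inequality gives

$$e_R\le C\sum_v\ \sum_{\substack{R'\text{ good }v\text{-cell}\\R'\cap R^*\ne\emptyset}}\epsilon_{R'}\min\Big(1,\frac{|R|}{|R'|}\Big).$$

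Fix $R'$, and sum the minimum over the $y$-cells $R$ for which $R^*$ meets $R'$. Those with $h_R\le h_{R'}$ are disjoint and lie in a ball of radius $4h_{R'}$, so they contribute at most $C$. Those with $h_R>h_{R'}$ satisfy $R'\subset R^{**}$, so there are at most $C$ of them by Lemma 1(a). Lemma 1(c) completes the proof. ∎

### A.5 Completing the proof

**The competitor.** The set $S$ is closed. Choose a Borel map $\mathrm{pr}:\mathbb R^m\to\Omega$ such that $\Phi(\mathrm{pr}\,z)$ is a nearest point of $S$ to $z$. Define the tube

$$\mathcal T=\{z:\operatorname{dist}(z,S)\le\tfrac12\operatorname{dist}(\mathrm{pr}\,z,\Omega^c)\}.$$

Let $i$ be typical with cell $R$, and let $z\in B_i$. By (G1) and (6), $|\mathrm{pr}\,z-x_i|\le2\tau_i\le h_R/5$. Since $R^{**}\subset\Omega$, it follows that

$$\mathrm{pr}(B_i)\subset R^*\qquad\text{and}\qquad B_i\subset\mathcal T.\tag{9}$$

Take any model $\pi$. We may assume that its losses are finite. Following the mixing device of van de Geer (1993), define

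$$\pi'(z)=\tfrac12\big(\pi(z)+g(\mathrm{pr}\,z)\big)\quad\text{on }G^\sharp=\mathcal T\cap\mathrm{pr}^{-1}(G),\qquad\pi'=\pi\quad\text{elsewhere}.$$

Let $a_i=\inf_{B_i}\pi_{Y_i}>0$ and $a_i'=\inf_{B_i}\pi'_{Y_i}$. Then

$$n\,\mathrm{gap}(\pi)\ge\sum_{i=1}^n\log(a_i'/a_i).\tag{10}$$

Every term is at least $-1$, because $\pi'\ge\pi/2$.

**Examples inside the group.** Let $\Psi(s,a)=2s/(s+a)-1$, with $0/0=0$. This function takes values in $[-1,1]$. It is nondecreasing in $s$ and nonincreasing in $a$, and $\Psi((1-e)s,a)\ge\Psi(s,a)-2e$ for $e\in[0,1]$. Define

$$\psi_y(x)=\Psi\big(g_y(x),\pi_y(\Phi(x))\big).$$

Let $i\in\mathcal I_y$ be typical with cell $R$, and put $\underline g=\inf_{R^*}g_y$. By (9), $a_i'\ge(a_i+\underline g)/2$. For every $x\in\Phi^{-1}(B_i)$, we have $x\in R^*$, $\underline g\ge(1-e_R)g_y(x)$ and $a_i\le\pi_y(\Phi(x))$. Therefore

$$\log\frac{a_i'}{a_i}\ge1-\frac{a_i}{a_i'}\ge\Psi(\underline g,a_i)\ge\sup_{\Phi^{-1}(B_i)}\psi_y-2e_R.$$

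For atypical $i\in\mathcal I_y$, the resulting lower bound holds with $1$ in place of $e_R$. Each good cell holds at most $Ak$ examples of its label in expectation. By Lemmas 2(a) and 4, the subtracted terms have expected total at most $CK\overline W$.

**Examples outside the group.** If $X_i\notin S$, its term in (10) is zero unless $B_i$ contains a point $z\in G^\sharp$. Suppose it does, and put $x=\mathrm{pr}\,z$ and $t=\operatorname{dist}(x,\Omega^c)>0$. By (G2), $t$ is finite and

$$t\le\|X_i-\Phi(x)\|\le\tau_i+t/2.$$

So $t\le2\tau_i$ and $\|X_i-\Phi(x)\|\le2\tau_i$.

The point $x$ lies in a good $v$-cell for some label $v$. The segment from $x$ to a nearest boundary point of $\Omega$ ends in a bad $v$-cell, so it meets a border cell $R$. Since $R^{**}\subset\Omega$, we have $9h_R\le t$. The center $c_R$ of this cell thus satisfies $|c_R-x|\le1.1t$, and

$$\|X_i-\Phi(c_R)\|\le2\tau_i+2.2\Lambda\tau_i<5\Lambda\tau_i\le D_i/2.$$

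By Lemma 2(b), each border cell accounts for at most $Kk$ such examples. There are at most $C\overline W/k$ border cells over all labels. The examples outside $S$ therefore contribute at least $-CK\overline W$ to (10).

**Conclusion.** Combine these two bounds with Lemma 3 and with $\|\mu_y-\bar\mu_y\|_1\le CW_y$. We obtain

$$n\,\mathrm{gap}(\pi)\ge\sum_y\int\psi_y\,\bar\mu_y-Z^*,\qquad\mathbb EZ^*\le CK\overline W,\tag{11}$$

where $Z^*\ge0$ does not depend on $\pi$.

From now on write $\pi_y$ for $\pi_y\circ\Phi$. On $G$, both $g$ and $\pi$ sum to one, so

$$\sum_yg_y\psi_y=\frac12\sum_y\frac{(g_y-\pi_y)^2}{g_y+\pi_y}\ge\frac12\sum_y(\sqrt{g_y}-\sqrt{\pi_y})^2.\tag{12}$$

Let $\tilde q=\sum_y\mu_y$. Then $nH_S(\pi)=\sum_y\int_\Omega(\sqrt{\mu_y}-\sqrt{\tilde q\pi_y})^2$. Insert the intermediate terms $\sqrt{\bar\mu_y}$ and $\sqrt{\bar q\pi_y}$, and use $(\sqrt a-\sqrt b)^2\le|a-b|$. This gives

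$$nH_S(\pi)\le6\sum_y\|\mu_y-\bar\mu_y\|_1+3\int_G\bar q\sum_y(\sqrt{g_y}-\sqrt{\pi_y})^2.$$

By (11) and (12), the right side is at most $6n\,\mathrm{gap}(\pi)+6Z^*+C\overline W$. Dividing by $n$ proves Theorem 1. ∎

## B Proof of Corollary 1

**The rate.** Let $d'=d/(d-1)$ and $u=p^{1/d'}$. For a ball $B$, the mean value theorem and Hölder's inequality give

$$\Delta_p(B)\le2\int_B|u^{d'}-(u_B)^{d'}|\le2d'\,\|u-u_B\|_{L^{d'}(B)}\Big(\int_B\big(u^{d'}+(u_B)^{d'}\big)\Big)^{1/d}.$$

By Jensen's inequality, the last factor is at most $(2\int_Bp)^{1/d}$. By the Sobolev–Poincaré inequality, the norm is at most $C$ times the variation of $u$ in the interior of $B$. Summing over disjoint balls gives

$$\omega(p,s)\le Cs^{1/d}\,\mathrm{TV}(p^{1-1/d}).$$

Since $\sum_y\mathrm{TV}(p_y^{1-1/d})=P(S)^{1-1/d}\,\mathcal V_S$, the rate follows from Theorem 1.

**Consistency.** It suffices to show that $\omega(p,s)\to0$ as $s\to0$ for every integrable $p\ge0$. Choose a continuous, compactly supported $\phi$ with $\|p-\phi\|_1\le\varepsilon$. Every ball satisfies $\Delta_p(B)\le\Delta_\phi(B)+2\int_B|p-\phi|$.

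By uniform continuity, there is $t>0$ such that, in any disjoint family, the balls that have radius at most $t$ or miss the support of $\phi$ contribute at most $3\varepsilon$ in total. A volume count bounds the number of remaining balls in terms of $t$ and $\phi$. Each of them contributes at most $2s$. Let $s\to0$ and then $\varepsilon\to0$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 2

Put mass $1-\gamma$ on a fixed labeled point outside $S$, and spread mass $\gamma$ uniformly on $S$. Let $l=\lceil n_S^{1/d}\rceil$ and $v=V/(10d)\ge1$. Split $S$ into $l^d$ equal cubes, and select $J=\min(l^d,\lceil vl^{d-1}\rceil)$ of them. Label each selected cube 1 or 2 by an independent fair coin, and label the other cubes 1. For every outcome,

$$\mathcal V_S\le2d+4dJl^{1-d}\le10dv=V.$$

A given cube contains no example with probability $(1-\gamma l^{-d})^n\ge(1-1/n)^n\ge1/4$. On that event, its coin is independent of the data. Averaged over the coin, the error at each point of the cube is $2-\sqrt{\hat\pi_1}-\sqrt{\hat\pi_2}\ge2-\sqrt2$.

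The average of $\mathbb EH_S(\hat\pi)/\gamma$ over the coins is therefore at least $cJl^{-d}\ge c\min(1,v/l)$. Since $l\le2n_S^{1/d}$, the theorem follows. ∎

### C.2 Proof of Theorem 3

Call $B_i$ a *1-ball* if $Y_i=1$. Given a model $\pi$, define

$$\pi_1'(x)=\max\Big\{\inf_{B_i}\pi_1:\ Y_i=1,\ x\in B_i\Big\},\qquad\pi_2'=1-\pi_1',$$

where the empty maximum is zero. Examples labeled 1 have no larger loss under $\pi'$, by construction. The same is true of examples labeled 2, because $\pi_1'\le\pi_1$. Moreover, $\pi_1'$ vanishes outside the 1-balls, and $U=\{\pi_1'>1/2\}$ is a union of 1-balls. It remains to bound $H(\pi')$ from below.

**Part (a).** Start from uniform inputs on $B(0,5)$, with $\eta_1=3/4$ on the *core* $B(0,1)$ and $\eta_1=1/4$ elsewhere. Let $P$ be an equal mixture of this distribution and a copy dilated by $s$. Place the two supports at distance at least $2\max(1,s)$. Dilation invariance gives $\mathcal V\le C$ for every $s$.

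The uncertainty $I$ is constant, so within each copy all 1-balls have the same radius. Measured in the units of their own copy, the two radii are $t$ and $s^{ad-1}t$ for some $t\ge0$. Since $ad\ne1$, we can choose $s$ with $s^{ad-1}=2(2n)^{1/d}$.

Suppose first that $t<(2n)^{-1/d}$. Both relative radii are then below 2, so no 1-ball reaches the other copy. The 1-balls cover at most a fraction $nt^d<1/2$ of the core of the first copy. On the rest of that core, $\pi_1'=0$ and $\eta_1=3/4$. Hence $H(\pi')\ge c$.

Otherwise, work in the units of the second copy. Every 1-ball that meets its core has radius at least 2, whichever copy it comes from. If $U$ misses this core, then $\pi_1'\le1/2$ on it, and $H(\pi')\ge c$. If $U$ meets the core, then $U$ contains a ball of radius exactly 2 that meets the core. That ball lies in the support, and at least half of it is outside the core. There $\pi_1'>1/2$ and $\eta_1=1/4$, so again $H(\pi')\ge c$.

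**Part (b).** Let the inputs be uniform on $Q=[0,1]^d$. Set

$$h=n^{-1/(d+1)},\qquad b=2\sqrt d,\qquad\varepsilon=\frac1{8|B(0,b)|}.$$

Put $\eta_1=1$ on the slab $E=\{x\in Q:x_1\le h\}$ and $\eta_1=\varepsilon h$ elsewhere. Then $\mathcal V\le C$, and all 1-balls have a common radius $\tau$. Take $n$ large enough that $(1+b)h\le1/4$ and $\varepsilon h\le1/4$.

By Chernoff's bound, at most $2\varepsilon nh$ examples outside $E$ are labeled 1, except with probability $e^{-\varepsilon nh/3}\le e^{-c\sqrt n}$. We work on this event.

If $\tau\le bh$, the volume of $Q$ covered by 1-balls is at most

$$(1+b)h+2\varepsilon nh\,|B(0,b)|\,h^d\le\tfrac12.$$

On the rest of $Q$, $\pi_1'=0$ and $\eta_1\ge\varepsilon h$. Thus $H(\pi')\ge\varepsilon h/2$.

Now let $\tau>bh$. If $|U\cap E|\le h/2$, the rest of the slab gives $H(\pi')\ge ch$. Otherwise, choose a maximal disjoint subfamily of the balls forming $U$. Their triples cover $U$, and each triple meets $Q$ in volume at most $C\min(\tau,1)^d$.

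Each chosen ball contains an axis-parallel subcube of $Q$ with side $\min(\tau/\sqrt d,1)\ge2h$. At least half of this subcube lies outside $E$. Therefore

$$|U\cap(Q\setminus E)|\ge c\,|U\cap Q|\ge ch/2.$$

On this set, $\pi_1'>1/2$ and $\eta_1\le1/4$. So $H(\pi')\ge ch$ in every case. ∎
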